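# Scale Fragility of Second-Order Consensus under Small Weight Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order consensus with relative feedback over bidirectional links, where the two weights of a link may differ within a fixed tolerance. With symmetric weights, any positive gains achieve consensus on any connected graph. We determine when this scalability survives weight errors. In graph families of uniformly subexponential growth, fixed gains that work for all sizes and all admissible weights exist if and only if a combinatorial parameter, the *thickness* $T$, is bounded. For large $T$, the required gain ratio lies between $e^{cT}$ and $e^{CT}$. The upper bound needs only bounded degrees, and it covers strips and multi-neighbor platoons. We also show that the errors need not be adversarial. On lattices of dimension two or higher, let the weights be independent with a common atomless law whose support is an arbitrarily short positive interval. Then, for any fixed gains, the probability of achieving consensus tends to zero as the network grows.

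## 1. Introduction

Second-order consensus is a standard model for vehicle formations. Its large-scale behavior is usually analyzed under symmetric feedback (Bamieh et al., 2012), in which case it is stable for all positive gains. Symmetry is an idealization, since the two weights of a link are realized by different sensors on different agents.

Tegling, Bamieh and Sandberg (2022) showed that asymmetry can cause a *scale fragility*: fixed gains lose stability if a Laplacian eigenvalue approaches the origin at a nonzero angle. Their analytical examples are periodic lattices with location-invariant weights, where instability comes from a net drift around the torus. These extend results for rings (Cantos et al., 2016; Stüdli et al., 2017). They observe that a slight change of weights can destabilize a ring but not a line, and they leave open which other graph families are affected. Special families have been studied by Agaev and Chebotarev (2010), by Parsegov and Chebotarev (2018), and in arXiv:2404.00625. Serial consensus avoids the fragility, but needs additional signaling (Hansson and Tegling, 2025).

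This paper answers the question for bidirectional topologies of subexponential growth, with weights known up to a tolerance. The worst-case gain ratio is exponential in one graph parameter, the thickness (Theorems 3.1 and 5.1). Cycles alone do not decide the matter. A strip has many long cycles and is scalably stable under suitable gains, whereas one triangle with three long legs is fragile.

Our second result concerns typical errors. On lattices of dimension $d\ge2$, arbitrarily small independent errors, for example uniform ones, destroy stability with probability tending to one (Theorem 4.1). This requires neither a mean drift nor periodic boundaries. Chalker and Wang (1997) predicted complex spectra for diffusion in a random velocity field by a self-consistent approximation. We know of no earlier proof of the instability.

Several tools are adapted from other fields. The graph arguments draw on asteroidal triples and dominating pairs (Corneil et al., 1997), the bottleneck property (Manning, 2005), and a parity argument of Timár (2013). The unstable weights are built from potential wells, as in metastability theory (Bovier et al., 2002), and from generic harmonic embeddings (Linial et al., 1988). The contraction along strips parallels Bolthausen and Goldsheid (2000). Using Montel's theorem to turn absence of zeros into locality follows an idea found in Regts (2023).

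Section 2 sets up the problem. Sections 3 and 4 treat worst-case and random errors. Section 5 proves stability for thin graphs, and Section 6 concludes.

## 2. Problem setup

### 2.1 Network model and definitions

The topology $G$ is a connected undirected graph, finite unless stated otherwise. It belongs to a family $\{G_N\}$ whose number of nodes $N$ tends to infinity. We write $d(\cdot,\cdot)$ for the graph distance and $B(x,r)$ for closed balls.

Each edge carries two weights, $w_{ij}$ and $w_{ji}$. The Laplacian is
$$(Lx)_i=\sum_{j\sim i}w_{ij}(x_i-x_j).$$

A *block* is a maximal 2-connected subgraph or a bridge. Deleting the edges of a block $\mathcal B$ splits $G$ into *parts*, one for each node of $\mathcal B$. For distinct $s,t\in\mathcal B$, the *corridor* of $(\mathcal B,s,t)$ consists of $s$, $t$, and the parts at all other nodes of $\mathcal B$. Its *width* is the least $r$ such that every $s$–$t$ path passes within distance $r$ of every node of the corridor.

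**Definition 2.1 (Thickness).**
$$T(G)=\max_{\mathcal B}\ \min_{s\ne t\in\mathcal B}\ \operatorname{width}(\mathcal B,s,t).$$

Trees are exactly the graphs with $T=0$. Informally, a graph of bounded thickness is a tree whose edges have been replaced by narrow corridors.

### 2.2 Conditions for consensus and scalable stability

We consider
$$\ddot x=-a_0Lx-a_1L\dot x,\qquad a_0,a_1>0. \tag{1}$$
By the Routh–Hurwitz criterion (Yu et al., 2010; Tegling et al., 2022), system (1) achieves consensus if and only if
$$\frac{a_1^2}{a_0}>\kappa(L):=\max_{\lambda\ne0}\frac{(\operatorname{Im}\lambda)^2}{|\lambda|^2\operatorname{Re}\lambda}, \tag{2}$$
where $\lambda$ ranges over the eigenvalues of $L$.

Fix a tolerance $\varepsilon\in(0,1)$. Weights in $[1-\varepsilon,1+\varepsilon]$ are *admissible*. Any nondegenerate compact interval of positive weights can be scaled to this form. Let $\kappa^*(G)$ be the supremum of $\kappa(L)$ over admissible weights.

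**Definition 2.2.** Gains $a_0,a_1$ are *robustly scalably stable* if (1) achieves consensus on every $G_N$ for all admissible weights.

By (2), such gains exist exactly when $\kappa^*(G_N)$ is bounded.

### 2.3 Underlying assumptions

The gains and the tolerance do not depend on $N$. Locality enters in two forms.

**Assumption 1 (Bounded neighborhoods).** Every node has at most $q$ neighbors.

**Assumption 2 (Subexponential growth).** All balls satisfy $|B(x,r)|\le V(r)$, for one nondecreasing function $V$ with $\log V(r)=o(r)$.

Assumption 2 implies Assumption 1 with $q=V(1)$. It holds for connected subgraphs of finite-range lattices of fixed dimension.

## 3. Scale fragility under worst-case weight errors

### 3.1 Main result

**Theorem 3.1.** *Under Assumption 2, there are $c,T_0>0$, depending only on $V$ and $\varepsilon$, such that*
$$\kappa^*(G)\ge e^{cT(G)}\qquad\text{whenever }T(G)\ge T_0.$$
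*In particular, no gains are robustly scalably stable in such a family if its thickness is unbounded.*

The proof rests on the following configuration.

**Definition 3.1 (Triad).** Nodes $z_1,z_2,z_3$ form an *$r$-triad* if, using only paths inside $B(z_1,30r)$:

- **(T1)** any two of them are joined by a path at distance more than $4r$ from the third;
- **(T2)** for every node $x$, some two of them are joined by a path avoiding $x$.

**Lemma 3.2.** *If $T=T(G)\ge100$, then $G$ contains an $r$-triad with $r\ge\lfloor T/100\rfloor$.*

*Proof.* Let $\Delta$ be the least integer such that, whenever $p$ lies on a geodesic from $a$ to $b$, every $a$–$b$ path meets $B(p,\Delta)$. An isometrically embedded cycle has length at most $4\Delta+3$, as one sees by placing $a$ and $b$ a quarter of its length from $p$. Any other cycle is a sum modulo 2 of shorter cycles. Cycles of length at most $4\Delta+3$ therefore generate all cycles. This implies:

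> $(*)$ If $S$ is connected and two neighbors $a,b$ of $S$ are joined in $G-S$, then they are joined in $G-S$ within distance $2\Delta+1$ of $S$.

Indeed, let $A$ be the set reachable from $a$ in $G-S$ within that distance. Each generating cycle uses an even number of edges between $S$ and $A$, so every cycle does. Closing the $a$–$b$ path through $S$ gives a cycle with exactly one such edge unless $b\in A$.

*Case 1: $\Delta>T/20$.* By minimality, there is a geodesic through a node $p$ whose ends are joined outside $S=B(p,\Delta-1)$. Let $a,b$ be its two nodes at distance $\Delta$ from $p$. By $(*)$ they are joined in $B(p,3\Delta)\setminus S$. Together with the geodesic, this gives a cycle through $p,a,b$. These nodes form a $\lfloor\Delta/5\rfloor$-triad.

*Case 2: $\Delta\le T/20$.* Take a block attaining $T$. Choose $s',t'$ in different parts of it, at maximal distance. By the definition of $T$, some node $z$ in a third part has distance at least $T$ from some $s'$–$t'$ path.

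Let $\gamma$ be a geodesic from $s'$ to $t'$, let $p$ be a node of $\gamma$ nearest to $z$, and let $\gamma'$ be a geodesic from $p$ to $z$. Then $d(z,p)\ge T-\Delta$. If $a\in\gamma'$ and $b\in\gamma$ have distances $i$ and $j$ from $p$, then
$$d(a,b)\ge\max(i,j-i)\ge\max(i,j/2). \tag{3}$$

Any geodesic from $z$ to $t'$ passes within $3\Delta+1$ of $p$. This is clear if $d(p,t')\le2\Delta$. Otherwise, take $b\in\gamma$ at distance $2\Delta+1$ from $p$ towards $t'$. The route from $p$ via $z$ to $t'$ meets $B(b,\Delta)$, and by (3) it does not do so along $\gamma'$. Hence
$$d(z,p)+d(p,t')-6\Delta-2\le d(z,t')\le d(s',p)+d(p,t'),$$
where the last step uses the maximality of $d(s',t')$. Thus $d(s',p)\ge T-7\Delta-2$, and the same holds for $t'$.

Put $r=\lfloor T/20\rfloor$. Take the nodes at distance $9r$ from $p$ on the three legs leading to $s'$, $t'$ and $z$. Property (T1) follows from (3), and (T2) is clear for $x\ne p$. Since $s',t',z$ lie in different parts of one block, two of them remain joined in $G-p$. Applying $(*)$ with $S=\{p\}$ gives (T2) for $x=p$. ∎

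**Proposition 3.3.** *Let $G$ be a finite or infinite connected graph that satisfies Assumption 2 and contains an $r$-triad, with $r\ge r_0(V,\varepsilon)$. Then there are weights in $(1-\varepsilon,1+\varepsilon)$, a positive summable vector $\rho$ with $\rho^\top L=0$, and a number $\lambda_*$ satisfying*
$$|\lambda_*|\le e^{-\varepsilon r/8},\qquad e^{-\varepsilon r/32}\le\arg\lambda_*\le\pi/4,$$
*such that the spectrum of $L$ on $\ell^2(\rho)$ in the disc $|\lambda|\le2|\lambda_*|$ consists of the simple eigenvalues $0,\lambda_*,\bar\lambda_*$.*

The proof is in Appendix A. It places a potential well at each node of the triad and tunes the wells to produce a nearly double slow eigenvalue. A weak circulation then splits this eigenvalue into a complex pair.

*Proof of Theorem 3.1.* By (2), the weights of Proposition 3.3 give $\kappa(L)\ge e^{\varepsilon r/16}/4$. Apply Lemma 3.2. ∎

**Remark 1.** A common dynamic compensator does not help. Suppose the modal equations are $s^n+\lambda k(s)=0$, with $n\ge2$ and $k$ real rational, finite and nonzero at $0$. For small $\lambda$ there are $n$ roots
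$$s=(-\lambda k(0))^{1/n}\big(1+O(|\lambda|^{1/n})\big).$$
They can all be stable only if $n=2$ and $|\arg\lambda|=O(|\lambda|^{1/2})$. Gershgorin's theorem gives $\operatorname{Re}\lambda\ge|\lambda|^2/(4q)$, so stability again forces a uniform bound on $\kappa(L)$. The instability conclusions of Theorems 3.1 and 4.1 therefore extend to these loops.

**Remark 2.** Assumption 2 cannot simply be dropped. On bounded-degree expanders with small $\varepsilon$, perturbation of the symmetric Laplacian keeps $\operatorname{Re}\lambda_2$ away from zero. Then $\kappa^*$ is bounded.

### 3.2 Affected classes of graphs

**Rings.** Three equally spaced nodes form an $r$-triad with $r$ proportional to $N$. The worst-case gain ratio is thus exponential in $N$. By comparison, it is of order $N^2$ for the uniform directed ring.

**Lattices.** Consider a box or torus of side $M$ in dimension $d\ge2$. Three corners of a lattice square of side $5r\le M/2$ form an $r$-triad. For interaction range $k$, use side $5kr$. Since $T$ is at most the diameter, Theorem 5.1 below shows that $\log\kappa^*$ is of exact order $M$.

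**Junctions.** A triangle with a path of length $\ell$ attached at each corner has $T=\ell+1$. One edge added to a tree can therefore create a scale fragility.

## 4. Scale fragility under random weight errors

A large random network contains approximate copies of any admissible local weight pattern that its topology repeats often. This alone does not prove instability. The Laplacian is not normal, so the rest of the network might cancel the eigenvalue that a pattern creates. The next proof shows that such cancellation is improbable.

**Theorem 4.1.** *Let $\{G_N\}$ satisfy Assumption 2. Suppose that, for arbitrarily large fixed $r$, the number of $r$-triads in $G_N$ tends to infinity. Let all weights $w_{ij}$ be independent, with a common atomless law $\nu$ whose support is $[1-\varepsilon,1+\varepsilon]$. Then $\kappa(L)\to\infty$ in probability. For any fixed gains, the probability that (1) achieves consensus tends to zero.*

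By Section 3.2, the theorem applies to finite-range boxes and tori of every dimension $d\ge2$.

*Proof.* Suppose that $\mathbb P(\kappa(L)\le\kappa_0)\ge p>0$ along a subsequence. Fix $r\ge r_0$ as in the hypothesis, with $e^{\varepsilon r/16}>20\kappa_0$.

*A limiting pattern.* For each $R$, there are finitely many isomorphism types of balls $B(z_1,R)$ with a marked $r$-triad. Call a type abundant if its number of occurrences is unbounded along the subsequence. Abundant types exist, and each extends to an abundant type of radius $R+1$. A nested sequence of them defines a graph $G_\infty$ that satisfies Assumption 2 and contains an $r$-triad.

Let $w^\circ,L^\circ,\lambda_*$ be given by Proposition 3.3 on $G_\infty$, and set
$$\Omega=\{\lambda:\ 0<|\lambda|<2|\lambda_*|,\ \tfrac12\arg\lambda_*<\arg\lambda<\pi\}.$$
A finite Laplacian with an eigenvalue in $\Omega$ has $\kappa\ge e^{\varepsilon r/16}/20>\kappa_0$.

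The spectral projection $\Pi$ of $L^\circ$ at $\lambda_*$ has trace one, so $\Pi_{ii}\ne0$ for some $i$. Moreover,
$$\sum_jw^\circ_{ij}(\Pi_{ii}-\Pi_{ji})=\lambda_*\Pi_{ii}.$$
Hence there is a neighbor $j$ of $i$ for which
$$\Psi^\circ(\lambda)=-\frac{1}{(e_i-e_j)^\top(L^\circ-\lambda)^{-1}e_i}$$
has an isolated zero at $\lambda_*$. This function is meromorphic in $\Omega$. By the open mapping theorem, it takes there every value in some interval $I=[-t_0,t_0]$. Shrink $I$ so that all weights in $w^\circ_{ij}+I$ are admissible.

*Stable networks containing the pattern.* Say that a copy of the radius-$R$ ball of $G_\infty$ *matches* if $w_{ij}-w^\circ_{ij}\in I$ and all its other weights are within $1/R$ of $w^\circ$. This has positive probability. For each large $R$, choose $N$ in the subsequence with so many disjoint copies that one of them matches with probability at least $1-p/2$.

Conditional on which copy is the first to match, the weight $w_{ij}$ in that copy is independent of all other weights. Its law is $\nu(\,\cdot\mid w^\circ_{ij}+I)$. By Fubini's theorem, we can fix a copy and values of all other weights so that they match, and so that $\kappa\le\kappa_0$ for a set of $t=w_{ij}-w^\circ_{ij}$ of conditional measure at least $p/2$. Since $\nu$ is atomless, this set contains three points $t_{R,1},t_{R,2},t_{R,3}\in I$ whose separation is bounded below independently of $R$.

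Let $L_R$ be the resulting Laplacian at $t=0$. Define $\Psi_R$ from $L_R$ in the same way as $\Psi^\circ$. Then
$$\det\!\big(L_R+te_i(e_i-e_j)^\top-\lambda\big)=\det(L_R-\lambda)\big(1-t/\Psi_R(\lambda)\big).$$
Thus $\Psi_R(\lambda)=t$ makes $\lambda$ an eigenvalue of the Laplacian with parameter $t$. For $t=0$, this holds because the resolvent has a pole at $\lambda$. Consequently $\Psi_R$ omits the three values $t_{R,k}$ in $\Omega$.

*Passing to the limit.* Take a subsequence along which the omitted values converge, necessarily to distinct limits. Normalize them by convergent Möbius maps. Montel's theorem then gives a further subsequence of $\Psi_R$ that converges locally uniformly in $\Omega$, in the spherical metric.

For $\operatorname{Re}\lambda<0$, each of our Laplacians satisfies
$$(L-\lambda)^{-1}=\sum_{k\ge0}\frac{(2q)^k}{(2q-\lambda)^{k+1}}\Big(\mathrm{Id}-\frac{L}{2q}\Big)^k.$$
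The matrix in parentheses is stochastic, so the entries of the series converge uniformly over all graphs and admissible weights. In each term, the two entries that enter $\Psi_R$ depend continuously on finitely many nearby weights. Hence $\Psi_R\to\Psi^\circ$ on $\Omega\cap\{\operatorname{Re}\lambda<0\}$.

By the identity theorem, the limit is $\Psi^\circ$ on all of $\Omega$. It is nonconstant, so by Hurwitz's theorem it omits the three limiting values in $I$. This contradicts the choice of $I$. ∎

## 5. Retrieving scalable stability

We now show that thickness is the only obstruction.

**Theorem 5.1.** *Under Assumption 1, $\kappa^*(G)\le e^{CT(G)}$, where $C$ depends only on $q$ and $\varepsilon$.*

*Proof.* On a tree, $L$ is diagonally similar to a symmetric matrix, so $\kappa(L)=0$. Assume $T=T(G)\ge1$. Write $a\lesssim b$ for $a\le e^{CT}b$, with $C=C(q,\varepsilon)$.

Let $\rho>0$ satisfy $\rho^\top L=0$, and use the inner product of $\ell^2(\rho)$. Since $\rho_jw_{ji}\le\rho_i\sum_kw_{ik}$, neighboring entries of $\rho$ have bounded ratio. The adjoint $L^*$ is the Laplacian with weights $\rho_jw_{ji}/\rho_i$, which are bounded above and below. We will prove that, for all complex $v$,
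$$|\operatorname{Im}\langle Lv,v\rangle|\lesssim(\operatorname{Re}\langle Lv,v\rangle)^{1/2}\,\|Lv\|. \tag{4}$$
For an eigenvector, (4) gives $(\operatorname{Im}\lambda)^2\lesssim|\lambda|^2\operatorname{Re}\lambda$, which is the claim.

*Step 1: reduction to small triangles.* Put $J_{ij}=\rho_iw_{ij}-\rho_jw_{ji}$ and $\omega(a,b)=\operatorname{Im}(\bar v_av_b)$. Then
$$\operatorname{Re}\langle Lv,v\rangle=\tfrac12\sum_{i,j}\rho_iw_{ij}|v_i-v_j|^2,\qquad \operatorname{Im}\langle Lv,v\rangle=-\sum_{\text{edges }ij}J_{ij}\,\omega(i,j).$$
The flow $J$ is a circulation, and so is its restriction to each block. It vanishes on bridges.

Fix a block $\mathcal B$ that is not a bridge. Choose $s,t$ whose corridor $\mathcal K$ has width at most $T$, and a geodesic $\gamma$ from $s$ to $t$. For each $i\in\mathcal B$, choose $p(i)\in\gamma$ within distance $T$.

To the edge $ij$ associate the closed polygon $i,j,p(j),\dots,p(i),i$, whose middle portion follows $\gamma$. The sum of $\omega$ around it is $\omega(i,j)+\Phi(j)-\Phi(i)$. Here $\Phi(i)$ is $\omega(i,p(i))$ plus the sum of $\omega$ along $\gamma$ from $p(i)$ to $s$. The $\Phi$ terms cancel when summed against $J$.

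We may therefore replace $\omega(i,j)$ by the polygon sum. This splits into $O(T)$ terms
$$\alpha(x,y,z)=\operatorname{Im}\big(\overline{(v_y-v_x)}(v_z-v_x)\big),$$
with $x=i$ and $y,z\in\mathcal B\cap B(x,3T+1)$. Only distinct $x,y,z$ contribute.

*Step 2: a test function.* For real $b,b'$, let $\varphi=b(e_y-e_x)+b'(e_z-e_x)$. Solve $L^*g=\varphi/\rho$ with $g_s=0$. The condition $g_t=0$ is one linear equation in $(b,b')$, so we can impose it with $\max(|b|,|b'|)=1$. By the maximum principle, $g$ vanishes outside $\mathcal K$.

Let $o_x$ be the oscillation of $v$ on $B(x,3T+1)$. Since $b$ and $b'$ are real,
$$|\alpha(x,y,z)|\le o_x|\varphi^\top v|=o_x|\langle Lv,g\rangle|. \tag{5}$$

*Step 3: decay of $g$.* Suppose $a\sim a'$ and $Lf=(e_a-e_{a'})/\rho$. Then $f$ is maximal at $a$ and minimal at $a'$, so its oscillation is at most $1/(\rho_aw_{aa'})$. The analogous bound holds for $L^*$. Write $\varphi$ as a sum of $O(T)$ such dipoles, and note also that $g_a-g_{a'}=\varphi^\top f$. This gives
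$$\max|g|\lesssim1/\rho_x,\qquad |g_a-g_{a'}|\lesssim1/\rho_a. \tag{6}$$

Let $a\in\mathcal K$ have $d(a,x)>4T+2$. Then $x,y,z$ lie in one component of $G-B(a,T)$. This component cannot contain both $s$ and $t$, because every $s$–$t$ path meets $B(a,T)$. The maximum principle therefore gives
$$\min_{B(a,T)}g\le0\le\max_{B(a,T)}g. \tag{7}$$
Together with (6), this shows $|g_a|\lesssim1/\rho_a$. For the remaining $a\in\mathcal K$, the same bound follows from the first inequality in (6).

Now let $M_k=\max\{|g_a|:d(a,x)\ge k\}$, and take $a\in\mathcal K$ with $d(a,x)\ge k+4T+3$. The functions $M_k\pm g$ are nonnegative on $B(a,T+1)$ and $L^*$-harmonic on $B(a,T)$. By (7), each is at least $M_k$ somewhere in $B(a,T)$. The mean-value property along a path of at most $T$ edges yields $M_k-|g_a|\ge e^{-CT}M_k$.

Iterating gives $|g_a|\lesssim\theta^{2d(a,x)}/\rho_x$ for some $\theta<1$ with $(1-\theta)^{-1}\lesssim1$. The geometric mean of the two bounds on $g_a$ is
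$$|g_a|\lesssim\frac{\theta^{d(a,x)}}{\sqrt{\rho_a\rho_x}}. \tag{8}$$

*Step 4: summation.* Since $|J_{ij}|\lesssim\rho_i$, (5) and (8) give
$$|\operatorname{Im}\langle Lv,v\rangle|\lesssim\sum_{\mathcal B}\sum_{x\in\mathcal B}\sum_{a\in\mathcal K}\theta^{d(a,x)}\big(\sqrt{\rho_x}\,o_x\big)\big(\sqrt{\rho_a}\,|(Lv)_a|\big).$$
A corridor lies within distance $T$ of a geodesic, so it has $\lesssim k+1$ nodes in any ball of radius $k$. A node $a$ belongs to $\lesssim1$ corridors, since their blocks meet $B(a,T)$. The kernel above therefore has row and column sums $\lesssim1$.

Also $\sum_x\rho_xo_x^2\lesssim\operatorname{Re}\langle Lv,v\rangle$. Schur's test now proves (4). ∎

**Corollary 5.2.** *Under Assumption 2, robustly scalably stable gains exist if and only if $\sup_NT(G_N)<\infty$. In particular, their existence does not depend on $\varepsilon\in(0,1)$.*

A line formation in which each vehicle measures $k$ neighbors on either side has $T\le1$. A $k$-lane strip has $T\le k-1$. For fixed $k$ and $\varepsilon$, one pair of gains stabilizes these formations at every length, for all admissible weights.

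## 6. Discussion

### 6.1 The role of symmetry

In lattices of dimension two or higher, the scalable stability of symmetric second-order consensus does not survive small independent link errors of the kind in Theorem 4.1. Asymptotic performance results for these formations thus depend on how the weights are implemented. Errors that only scale each agent's total input are harmless, since a positive diagonal matrix times a symmetric Laplacian has real spectrum. The fragility comes from errors that create circulation.

### 6.2 Limitations

The classification concerns bidirectional links, with the same weight in the position and velocity feedback. It does not classify topologies with one-way links or individual weight choices. Theorem 5.1 guarantees stability but does not bound transients.

The proof of Theorem 4.1 uses rare patterns and compactness, so it gives no useful estimate of the critical network size. Determining that size as a function of the tolerance remains open.

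## Appendix A. Proof of Proposition 3.3

Put $\beta=\varepsilon/8$. As $r\to\infty$, call a nonnegative quantity

- *moderate* if it is at most $e^{o(r)}$;
- *appreciable* if it is at least $e^{-o(r)}$;
- *negligible* if it is at most $e^{-cr}$ for some $c>0$.

All such bounds depend only on $V$ and $\varepsilon$. We use basic electrical network theory (Lyons and Peres, 2016, Chapter 2). The networks below have finite total conductance, so they are recurrent even when infinite.

### A.1 Three wells

Let $Z=\{z_1,z_2,z_3\}$, $X=B(z_1,30r)$ and $Y=B(z_1,33r)$. The moderate number $Q=V(34r)^2$ bounds the number of nodes in $Y$ and of ordered edges starting in $Y$. Let $H$ be the least integer with $e^{\beta H}\ge8Q^2$. Then $H=o(r)$.

For slopes $\sigma_k\in[1,2]$, define
$$U(x)=(d(x,z_1)-32r)_++\sum_{k=1}^3\psi_k(d(x,z_k)),\qquad \psi_k(t)=\begin{cases}H-\sigma_k(r-t),&t\le r,\\(H+r-t)_+,&t\ge r.\end{cases}$$
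Thus each *well* $W_k=B(z_k,r)$ has a rim of height $H$. Set
$$\rho_x=e^{-\beta U(x)},\qquad c_{xy}=\sqrt{\rho_x\rho_y}.$$
The weights $c_{xy}/\rho_x$ lie in $[e^{-\beta},e^\beta]$. Write
$$c(x)=\sum_yc_{xy},\qquad(\mathcal Lf)_x=\sum_yc_{xy}(f_x-f_y),\qquad\mathcal E(f)=\sum_{\text{edges}}c_{xy}|f_x-f_y|^2.$$

Three facts follow from the construction:

- Edges in $B(z_1,32r)$ have conductance at least $e^{-\beta H}$.
- The edges leaving the wells have total conductance at most $1/(4Q)$.
- Edges not contained in $Y$ have negligible total conductance, even when weighted by their distance from $z_1$.

From each node $x$, follow a fixed geodesic towards $z_1$ until first entering a well $W_k$, and then follow a geodesic to $z_k$. The endpoints partition the nodes into basins $\mathcal V_k$, with masses
$$m_k=\rho(\mathcal V_k)=e^{\beta\sigma_kr+o(r)}.$$
The $j$th node $x_j$ of such a path satisfies $U(x_j)\le U(x)+H-(j-33r)_+$.

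Let $\hat f$ equal $f(z_k)$ on $\mathcal V_k$. By Cauchy–Schwarz,
$$|f_x-\hat f_x|^2\le2\sum_jj^2|f(x_j)-f(x_{j-1})|^2.$$
An edge is the $j$th edge of at most $V(j)$ paths. Hence
$$\|f-\hat f\|_\rho^2\le\tau\,\mathcal E(f), \tag{A.1}$$
where $\tau=4\sum_jj^2V(j)e^{\beta H-\beta(j-33r)_+}$ is moderate.

### A.2 Couplings between the wells

Let $h_k(x)$ be the probability that the network's random walk from $x$ first hits $Z$ at $z_k$. For $k\ne l$, put $C_{kl}=-\mathcal E(h_k,h_l)$. Every combination $f$ of the $h_k$ has energy
$$\mathcal E(f)=\sum_{k<l}C_{kl}|f(z_k)-f(z_l)|^2.$$
Comparison with the indicators of the wells gives $\sum_k\mathcal E(h_k)\le1/4$. We claim that each $C_{kl}$ is appreciable.

Suppose the edges leaving the wells separate a node $y$ from a set $Z'\subseteq Z$. The probability of hitting $y$ before $Z'$, as a function of the starting node, has energy at most $1/(4Q)$. By Cauchy–Schwarz, it is at least $1/2$ at any node joined to $y$ in $Y$ by edges of conductance at least one.

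By (T1), there is a path on which $U=0$, from a node $a$ with $d(a,z_k)=r+H$ to a node $b$ with $d(b,z_l)=r+H$. From $a$, the walk follows $2H$ geodesic steps towards $z_k$ with probability at least $(2q)^{-2H}$. The remaining edges of that geodesic have conductance at least one. The same holds from $b$ towards $z_l$. By the preceding paragraph,
$$h_k(a),\ h_l(a)\ge\tfrac14(2q)^{-2H}.$$

Now count only those excursions from $z_k$ to $z_l$ that visit $a$, and reverse each up to its first visit. This gives
$$C_{kl}\ge C_{\rm eff}(a,Z)\,h_k(a)\,h_l(a).$$
Since $C_{\rm eff}(a,Z)\ge e^{-\beta H}/(2r)$, the claim follows.

### A.3 Tuning

For $\{j,k,l\}=\{1,2,3\}$, the continuous function $\log(m_jC_{kl})-\frac32\beta r$ is negative when $\sigma_j=1$ and positive when $\sigma_j=2$. The Poincaré–Miranda theorem gives slopes with
$$m_1C_{23}=m_2C_{13}=m_3C_{12}=e^{3\beta r/2}. \tag{A.2}$$

Put $\delta=\varepsilon\min C_{kl}/100$. Multiply each conductance in $Y$ by $1+\delta\xi_e$, where $\xi_e\in[0,1]$ will be chosen below. We have $2C_{kl}=\mathcal E(h_k)+\mathcal E(h_l)-\mathcal E(h_j)$. By Dirichlet's principle, each $C_{kl}$ therefore changes by a relative amount at most $\varepsilon/100$.

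Restore (A.2) by multiplying $\rho$ on each basin by a constant in $[1-\varepsilon/50,1+\varepsilon/50]$, leaving the conductances fixed. All symbols now refer to this modified network. Inequality (A.1) holds with $\tau$ doubled.

Let $m=m_1+m_2+m_3$. Then (A.2) says that
$$C_{kl}=\mu\,\frac{m_km_l}{m},\qquad\mu=e^{-3\beta r/2+o(r)}, \tag{A.3}$$
and each $m_k/m$ is appreciable.

Let $\zeta_1,\zeta_2,\zeta_3\in\mathbb C$ be the corners of a fixed equilateral triangle of side one, translated so that $\sum m_k\zeta_k=0$. Put $u=\sum\zeta_kh_k$. Then $|u|\le1$ and $\mathcal E(u)\le1$, and every edge current $c_{xy}|u_x-u_y|$ is at most one. Moreover,
$$\mathcal Lu=0\ \text{ off }Z,\qquad(\mathcal Lu)(z_k)=\mu m_k\zeta_k. \tag{A.4}$$
The quantities $|\zeta_k|$, $\mu m_k$ and $|\operatorname{Im}(\bar\zeta_k\zeta_l)|=\frac{\sqrt3}{2}m_j/m$ are appreciable, uniformly in $\xi$.

### A.4 A cycle enclosing appreciable area

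Put $\omega_{xy}=\operatorname{Im}(\bar u_xu_y)$ and $D=\sum_ec_e\omega_e^2$. We first show that $D$ is appreciable for some $\xi$.

Let $\iota$ be an appreciable lower bound for $|(\mathcal Lu)(z_1)|/Q$, valid for all $\xi$. Let $\eta$ be appreciable and small enough that
$$\eta<\min\{\iota,\ e^{-\beta H},\ \tfrac12\min_k|\zeta_k|\},\qquad2Q\eta<\min_{k\ne l}|\operatorname{Im}(\bar\zeta_k\zeta_l)|.$$

If $|u_x|\le\frac12\min_k|\zeta_k|$, then $c(x)$ is moderate. This is clear outside the wells. For $x\in W_k$, a descending geodesic gives $|u_x-\zeta_k|^2\le2r/\rho_x$, which proves it. Fix a moderate bound, independent of $\eta$ and $\xi$, on the unperturbed $c(x)$ at all such nodes. Call the nodes of $Y\setminus Z$ that obey this bound *shallow*.

*Small $D$ forces a near collision.* Suppose $D\le\eta^7$. Call an edge *good* if it lies in $Y$ and has conductance at least $\eta$. All edges in $X$ are good. Across a good edge with $|u|>\eta$ at both ends, the line $\mathbb Ru$ turns by at most $2\eta$. Every good path between two nodes of $Z$ therefore contains a node with $|u|\le\eta$.

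Let $A$ be the set reachable from $z_1$ by good paths on which $|u|>\eta$. It is finite and meets $Z$ only in $z_1$. Summing (A.4) over $A$ gives an edge $e=x'x$ leaving $A$ with
$$c_e|u_{x'}-u_x|\ge\iota. \tag{A.5}$$
Since $c_e\ge\iota$, this edge is good, so $|u_x|\le\eta$. By (T2), some path in $X-x$ joins two nodes of $Z$. It contains a node $y$ with $|u_y|\le\eta$. Both $x$ and $y$ are shallow, and
$$|u_x-u_y|\le2\eta. \tag{A.6}$$

*Near collisions can be avoided.* Take the $\xi_e$ independent and uniform. Fix shallow nodes $x\ne y$, with $y$ joined to $Z$ in $X-x$. Fix also an edge $e=x'x$ in $Y$ of unperturbed conductance at least $\iota/2$. There are at most $Q^2$ such choices, and they include every collision found above.

Let $\phi(a)$ be the probability of hitting $Z$ before $x$ when starting at $a$. We claim that $\phi(y)$ is appreciable. Observe the walk only on $Z$, $y$, $x$ and the neighbors of $x$. This reduces the network to at most $q+5$ nodes, and the reduction commutes with deleting $x$.

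In $G-x$, the effective conductance from $y$ to $Z$ is at least $e^{-\beta H}/Q$. So the reduced network has a path from $y$ to $Z$ that avoids $x$ and whose conductances are all at least $e^{-\beta H}/(Q(q+5)^2)$. Otherwise some cut would be too small. The observed nodes outside $Z$ have moderate total conductance. The walk thus follows this path with appreciable probability, proving the claim.

Let $\Gamma$ be the Green function of $\mathcal L$ with zero boundary values on $Z$, and put $g=\Gamma(\cdot,x)-\Gamma(\cdot,x')$. Then
$$g_x=\Gamma(x,x)\,\phi(x')\ge\frac{|u_x-u_{x'}|}{c(x)}.$$
Off $Z\cup\{x\}$, the bounded function $g$ is subharmonic, so $g_x-g_y\ge g_x\phi(y)$. Whenever (A.5) holds, it follows that
$$|u_x-u_{x'}|\,(g_x-g_y)\ge s,$$
with $s$ appreciable and independent of $\eta$.

Changing $c_e$ alone by $t$ changes $u_x-u_y$ by
$$-\frac{t\,(u_x-u_{x'})(g_x-g_y)}{1+t(g_x-g_{x'})},\qquad\text{where }0\le g_x-g_{x'}\le1/c_e.$$
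This is the rank-one inverse formula; translating the $\zeta_k$ does not affect differences. With all other conductances fixed, any two values of $c_e$ satisfying (A.5)–(A.6) therefore differ by at most $8\eta/s$.

The conductance $c_e$ is uniform on an interval of length at least $\delta\iota/2$. The probability of any near collision is thus at most $16Q^2\eta/(s\delta\iota)$. This is below one for a sufficiently small appreciable $\eta$. Fix $\xi$ with no near collision. Then $D>\eta^7$.

*Extracting a cycle.* By (A.4), the flow $J_e=c_e\omega_e$ has zero divergence. It satisfies $|J_e|\le\min(1,c_e)$. Take a spanning tree of geodesics from $z_1$, and let $O_e$ be the oriented fundamental cycle of a nontree edge $e$. Subtracting from $\omega$ the gradient of its sums along the tree gives the absolutely convergent identity
$$D=\sum_{e\text{ nontree}}J_e\,\omega(O_e).$$
Edges not contained in $Y$ contribute negligibly. So for some $e$ in $Y$, both $c_e$ and $|\omega(O_e)|$ are appreciable.

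The cycle $O=O_e$ has length at most $Q$, and it goes no farther from $z_1$ than $e$ does. All its conductances are therefore appreciable.

### A.5 Adding circulation

Let $\Theta_{xy}=-\Theta_{yx}=1$ along $O$, and let $\Theta$ vanish elsewhere. Define
$$w_{xy}=\frac{c_{xy}+t\Theta_{xy}}{\rho_x}.$$
For $0<t\le\frac\varepsilon4\min_{e\in O}c_e$, these weights lie in $(1-\varepsilon,1+\varepsilon)$, and $\rho^\top L=0$. Write $L=S+tK$. On $\ell^2(\rho)$, the operator $S$ is self-adjoint and $K$ is real and skew-adjoint. Both annihilate constants.

Restrict to functions of zero $\rho$-mean, with the inner product $\mathcal E$. Let $P$ be the orthogonal projection onto the two-dimensional span of the $h_k$ modulo constants. It replaces $f$ by the harmonic extension of $f|_Z$. By (A.3),
$$\mathcal E(Pf)=\mu\min_{a\in\mathbb C}\|\hat f-a\|_\rho^2.$$
Hence (A.1) gives
$$\big|\sqrt\mu\,\|f\|_\rho-\mathcal E(Pf)^{1/2}\big|\le(\mu\tau\,\mathcal E(f))^{1/2}.$$
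In particular, the two norms are equivalent and $S$ is invertible on this space. Since $\mathcal E(S^{-1}f,f)=\|f\|_\rho^2$, the norm $\|\mu S^{-1}-P\|$ is negligible. The same then holds for $\|(\mu S^{-1})^{1/2}-P\|$.

The operator $M=S^{-1}K$ is skew-adjoint for $\mathcal E$. It satisfies
$$|\mathcal E(Mf,g)|=|\langle Kf,g\rangle_\rho|\le2Q\,\operatorname{osc}_Of\,\operatorname{osc}_Og,$$
so $\|M\|$ is moderate. Also $|\langle Ku,u\rangle_\rho|=2|\omega(O)|$. On the range of $P$, the real skew-adjoint operator $PMP$ therefore has eigenvalues $\pm\mathrm ib$, where $b\ge2|\omega(O)|$ is appreciable.

Choose $t$ appreciable, within the bound above, and with $t\le b/(100\|M\|^2)$. The operator $\mu L^{-1}$ is similar to
$$(\mu S^{-1})^{1/2}(\mathrm{Id}+tM)^{-1}(\mu S^{-1})^{1/2}=P-tPMP+E.$$
Here $\|E\|$ is at most $t^2\|M\|^2$ plus a negligible term, so $\|E\|\le tb/50$ for large $r$.

The operator $P-tPMP$ is normal, with spectrum $\{0,1\pm\mathrm itb\}$, and $tb\le1/100$. The spectrum of $\mu L^{-1}$ thus lies in the three disjoint discs of radius $tb/50$ about these points. By continuity of spectral projections, each of the discs about $1\pm\mathrm itb$ contains exactly one simple eigenvalue.

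Inverting gives a pair $\lambda_*,\bar\lambda_*$ with $|\lambda_*|\le2\mu$ and $tb/2\le\arg\lambda_*\le\pi/4$. All other nonzero spectral values have modulus at least $5000\mu$. Since $tb$ is appreciable and $\mu=e^{-3\beta r/2+o(r)}$, the proposition follows. ∎
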